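# Ranking or Magnitude? Batch Allocation Reveals the CATE up to Scale Unless the Constraint Is a Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

Good treatment decisions are widely held to require only the sign or the ranking of the conditional average treatment effect (CATE). We ask whether this remains true when every finite batch must satisfy a hard constraint. For continuously distributed effects, we prove a dichotomy. If the feasible allocations almost surely form a matroid, signs and ranks suffice. Otherwise, every score with allocation regret $\varepsilon$ is, after one rescaling, within mean squared error $O(\varepsilon)$ of the capped positive part of the CATE. No model or smoothness condition is placed on the score. The same accuracy can be recovered from an arbitrary batch policy using only its treatment probabilities and the covariate distribution. For budgets with finitely many costs, we determine exactly when the cap can be removed. When it can, minimax regret has the order of unconstrained regret plus CATE estimation risk, over every class of regular models. Even if the exact benefit-to-cost ranking is known, a hard budget can raise minimax regret from zero to order $n^{-2/3}$.

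## 1 Introduction

Treatment allocation is commonly regarded as less demanding than treatment effect estimation (Fernández-Loría and Provost, 2022). Without a constraint, the sign of the CATE determines the optimal decision. With a fixed number of slots, signs and ranks do. With a budget that must hold only on average, it is enough to rank the units that benefit by effect per unit cost. In each case, a score can be far from the CATE and still allocate perfectly.

Anonymous (2027) compare CATE estimation with empirical welfare maximization (EWM) when the budget must hold in every batch. They call two scores equivalent if they induce the same batch policy. Their comparison is motivated by the observation that welfare is constant on an equivalence class, while squared loss is not. *They do not examine how large these classes are, or how far a nearly optimal score can be from the CATE.*

Their analysis turns on a batch in which one expensive unit competes with two cheap ones. This decision compares an effect with a sum of two effects, which a ranking cannot do. It suggests the following question:

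> *How much of the CATE must a policy know in order to allocate finite batches well?*

In this paper, we show that the answer is determined by the constraint. Every non-matroidal constraint contains a one-for-two trade. Deciding these trades almost correctly forces a score to be almost linear in the CATE on a small part of the population. Ordinary swaps then carry this conclusion to all other units, with no loss in rate.

Our **contributions** are threefold. (1) We prove that allocation regret controls squared CATE error up to scale if and only if the constraint is non-matroidal. (2) We extend the bound to arbitrary batch policies, and characterize when it covers the largest effects under a budget with finitely many costs. (3) We decompose minimax regret over arbitrary regular model classes and derive the rate when the ranking is known.

## 2 Related Work

**Decisions without accurate estimates.** Ranking methods avoid estimating effect magnitudes (Kamran et al., 2024; Arno et al., 2026). For equal costs and regular effect distributions, Casacuberta and Hardt (2026) show that accuracy $\sqrt\varepsilon$ suffices for regret $\varepsilon$. Equal costs give a matroid. We show that outside the matroid case, root mean squared accuracy $O(\sqrt\varepsilon)$ up to scale is also necessary, on every regular instance.

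**Relations between welfare and estimation error.** Kato (2025) rewrites EWM as least squares through a reparameterization or an added quadratic penalty. Our bounds concern unpenalized welfare and the distance to the CATE itself. Anonymous (2027) and Feng et al. (2026) bound batch regret by estimation error, as Clémençon and Robbiano (2011) do for pairwise ranking. Our Proposition 1 adapts this kind of argument. Our main results run in the opposite direction.

**Recovering values from choices.** That comparisons of sums determine a cardinal scale is the classical idea of conjoint measurement (Debreu, 1960; Luce and Tukey, 1964). Related stability results include linearity testing (Blum et al., 1993) and robust versions of Chow's theorem (O'Donnell and Servedio, 2011). Our reconstruction from a policy minimizes the suboptimality loss of inverse optimization (Mohajerin Esfahani et al., 2018). To our knowledge, the matroid characterization and the bound of squared error by a constant times regret are new.

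## 3 Problem Setup

**Batches and constraints:** Let $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$, where $X$ takes values in a standard Borel space. A batch $X_{1:m}\sim P_X^m$ is independent of the training data. Each unit has a known resource profile $c(X)$, whose law is $\nu$. An allocation is a set $Z\subseteq\{1,\dots,m\}$, and $\mathcal Z$ is the family of feasible allocations. A *circuit* is an inclusion-minimal infeasible set.

**Assumption 1** (Units compete). *One of the following holds.*

- ***(H) Hard budget.*** *The profile is a cost $c(x)\in(0,B]$ with an arbitrary law, and $Z$ is feasible when $\sum_{i\in Z}c(X_i)\le B$. For some $\kappa>0$, $\mathbb P(\text{unit 1 lies in a circuit}\mid c(X_1))\ge\kappa$ almost surely.*
- ***(G) General constraint.*** *There are finitely many profiles, each with positive probability. Feasibility depends only on the multiset of profiles in $Z$. Singletons and subsets of feasible sets are feasible. The graph joining profiles that share a circuit with positive probability is connected.*

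Some such condition is needed, because only the sign matters for a unit that never competes. With finitely many costs, (H) holds if each cost exceeds $B/m$. Case (G) covers multiple budgets, group quotas and matching constraints.

The constraint is *matroidal* if $\mathcal Z$ is almost surely a matroid, and *non-matroidal* otherwise. The design of Anonymous (2027), with costs $\{1,2\}$, $B=2$ and $m=3$, is non-matroidal. With the same costs and $B=3$, the constraint is matroidal for $m=3$ and non-matroidal for $m=4$.

**Treatment effects:** Fix $p\in(0,1/2]$. An integrable function $g$ is *regular* if, given $c(X)$, the law of $g(X)$ restricted to $[-1,1]$ has a density between $p$ and $1/p$.

**Assumption 2** (Continuous effects). *The CATE $\tau$ is regular.*

The window $[-1,1]$ fixes the outcome units. The assumption requires some units to be harmed by treatment. It imposes no smoothness in $x$.

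**Regret and estimation error:** Write $g(Z)=\sum_{i\in Z}g(X_i)$. For a feasible batch policy $\pi$, define

$$\Delta_g(Z)=\max_{Z'\in\mathcal Z}g(Z')-g(Z),\qquad \mathcal R_g(\pi)=\frac1m\,\mathbb E\,\Delta_g(\pi(X_{1:m})).$$

The allocation regret is $\mathcal R_\tau(\pi)$. A measurable score $f$ induces a policy $\pi_f$ that maximizes $f(Z)$ over $\mathcal Z$ and treats no unit with $f\le0$. Other ties may be broken in any measurable way.

Let $y_\pm=\max(\pm y,0)$ and $[y]_L=\min(y_+,L)$. Allocations depend neither on the scale of a score nor on the size of its negative values. We therefore measure error by

$$d_L(f,\tau)=\inf_{\lambda>0}\mathbb E\big([\lambda f(X)]_L-[\tau(X)]_L\big)^2,\qquad 0<L\le\infty .$$

An individual rule $s:\mathcal X\to\{0,1\}$ has unconstrained regret $\mathcal R^0(s)=\mathbb E[\tau_+-s\tau]$. Constants in $\lesssim$ and $\asymp$ depend only on the constraint, $m$, $\nu$, $p$ and $L$. Assumptions 1 and 2 hold throughout.

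## 4 What Allocation Reveals about the CATE

This section first treats score-induced policies and then arbitrary policies. We next examine the cap $L$ and derive the consequences for minimax regret.

### 4.1 When Does Regret Control Estimation Error?

**Theorem 1** (Matroid dichotomy). *Fix $0<L<1$.*

*(a) If the constraint is matroidal, then $\mathcal R_\tau(\pi_{\varphi\circ\tau})=0$ for every strictly increasing $\varphi$ with $\varphi(0)=0$. In particular, (1) below fails.*

*(b) If the constraint is non-matroidal, then every measurable score $f$ satisfies*

$$d_L(f,\tau)\lesssim\mathcal R_\tau(\pi_f).\tag{1}$$

Part (a) follows from the classical greedy theorem (Edmonds, 1971). Part (b) says that there is no intermediate case: once ranks fail, magnitudes are required. Any bound on the regret of EWM relative to the oracle is then also a bound on the squared error of its score. Conversely, a score class that cannot approximate the CATE in $d_L$ cannot allocate well, however it is trained.

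**Corollary 1** (The equivalence class of the CATE). *Let the constraint be non-matroidal. Suppose that $\tau\le1$, or that $\tau/\Lambda$ is regular for every $\Lambda\ge1$, with $p$ depending on $\Lambda$. Then $\mathcal R_\tau(\pi_f)=0$ if and only if $f_+=\lambda\tau_+$ almost surely for some $\lambda>0$.*

The second condition allows Gaussian effects. The next bound shows that regret enters (1) with the right power.

**Proposition 1** (Converse bound). *If $\tau(X)$ has a density at most $1/p$ on $\mathbb R$, then*

$$\mathcal R_\tau(\pi_f)\lesssim\mathcal R^0(\mathbf 1\{f>0\})+d_\infty(f,\tau).$$

Theorem 1 and Corollary 1 are proved in Sections A–D, and Proposition 1 in Section E.

### 4.2 Recovering the CATE from an Arbitrary Policy

A batch policy need not come from a score. Define its treatment probability by $q_\pi(x)=m^{-1}\sum_i\mathbb P(i\in\pi\mid X_i=x)$. For integrable $g$,

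$$\mathcal R_g(\pi)=\frac1m\,\mathbb E\max_{Z\in\mathcal Z}g(Z)-\mathbb E[q_\pi g].\tag{2}$$

**Theorem 2** (Policy inversion). *Let the constraint be non-matroidal and $0<L<1$. For every feasible policy $\pi$ and every regular $g$,*

$$d_L(g,\tau)\lesssim\mathcal R_\tau(\pi)+\mathcal R_g(\pi).\tag{3}$$

*Consequently, if $\widehat\tau$ minimizes (2) over regular functions to within $\varepsilon$, then $d_L(\widehat\tau,\tau)\lesssim\mathcal R_\tau(\pi)+\varepsilon$.*

The estimate $\widehat\tau$ is the effect function under which the policy looks best. It is determined by $q_\pi$ and $P_X$ and uses no outcome data. Thus a good policy contains a good CATE estimate even if its designer never formed one. The proof is in Section D.

### 4.3 When Can the Cap Be Removed?

Suppose that $\tau\le1$. The cap $L<1$ then affects only the largest effects, and $L=1$ leaves $\tau_+$ intact. Let $c_{\min}$ be the essential infimum of the cost.

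**Theorem 3** (The largest effects). *Consider a non-matroidal hard budget with $\tau\le1$. If*

$$\mathbb P\{c(X)>B-c_{\min}\}>0,\tag{4}$$

*then (1) and (3) hold with $L=1$. For regular $g\le1$, (3) also holds with $L=\infty$. Conversely, if there are finitely many costs and (4) fails, then (1) fails at $L=1$.*

Condition (4) says that some units are expensive enough to exclude everyone else. It holds for costs $\{1,2\}$ and $B=2$, at every $m\ge3$. Without it, the best cheap units are refused too rarely for their effects to be determined at this rate. The proof is in Section D.

### 4.4 Minimax Regret over Arbitrary Models

Let $\mathcal P$ be any family of laws for the training data, with a common $P_X$ and constraint. Suppose each has a regular CATE whose density is at most $1/p$ on $\mathbb R$. Define

$$\mathfrak R_n=\inf_{\widehat\pi}\sup_{\mathcal P}\mathbb E\mathcal R_\tau(\widehat\pi),\quad \mathfrak R^0_n=\inf_{\widehat s}\sup_{\mathcal P}\mathbb E\mathcal R^0(\widehat s),\quad \mathfrak E_n(L)=\inf_{\widehat f}\sup_{\mathcal P}\mathbb E\,d_L(\widehat f,\tau).$$

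**Theorem 4** (Minimax decomposition). *For a non-matroidal constraint and $0<L<1$,*

$$\mathfrak R_n^0+\mathfrak E_n(L)\lesssim\mathfrak R_n\lesssim\mathfrak R_n^0+\mathfrak E_n(\infty).$$

*If the constraint is also a hard budget satisfying (4), and $\tau\le1$ throughout $\mathcal P$, then*

$$\mathfrak R_n\asymp\mathfrak R_n^0+\mathfrak E_n(\infty).\tag{5}$$

The constants depend on neither $n$ nor $\mathcal P$, and the data may be experimental, observational or confounded. Under (5), no structural assumption can make allocation easier in rate than estimating $\tau_+$ up to scale. The proof is in Section E.

## 5 An Example with a Known Ranking

Let $X=(c,U)$, where $c\in[1,B]$ and $U$ is independent of $c$ and uniform on $[-1,1]$. Set $\tau(X)=c\,\varphi(U)$. The unknown function $\varphi$ has slopes in $[1/2,2]$, equals the identity on $[-1,0]$, and satisfies $\varphi(1)=1$. We observe $n$ independent copies of $(X,\Gamma)$, where $\Gamma$ is $\tau(X)$ plus independent standard Gaussian noise.

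The sign of $\tau$ and the ranking by $\tau/c$ are known. Zero regret is therefore attainable without data if there is no constraint, if costs are equal, or if the budget must hold only in expectation.

**Corollary 2** (Known ranking). *In this model, every non-matroidal hard budget satisfying Assumption 1 has $\mathfrak R_n\asymp n^{-2/3}$.*

This is the rate for estimating an unrestricted Lipschitz function of $U$, so knowing the ranking gives no gain in rate. The proof is in Section F.

## 6 Conclusion

For continuously distributed effects, finite-batch allocation requires only signs and ranks under a matroid, and requires effect magnitudes otherwise. In the second case, welfare maximization is itself a way of estimating the CATE. The results concern a fixed batch size: our constants grow at least exponentially in $m$, and we make no claim as $m\to\infty$. They do not cover discrete effects, such as the four-type model of Anonymous (2027). Efficient computation of $\widehat\tau$ remains open.

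## A Structure of Non-Matroidal Constraints

The constraint is non-matroidal throughout this section.

**Lemma 1** (A one-for-two trade). *There are profile sets $\mathcal C_1,\dots,\mathcal C_k$ of positive probability, with $3\le k\le m$, that have the following property. Put $K=\{4,\dots,k\}$. Whenever $c(X_i)\in\mathcal C_i$ for all $i\le k$, the sets $K\cup\{1,2\}$ and $K\cup\{3\}$ are feasible, while $K\cup\{1,3\}$ and $K\cup\{2,3\}$ are not.*

*Proof.* A nonempty family closed under subsets is a matroid if and only if the following holds: for all members $Z,Z'$ with $|Z\setminus Z'|=1$ and $|Z'\setminus Z|=2$, some element of $Z'\setminus Z$ can be added to $Z$ (Schrijver, 2003, Theorem 39.1). By exchangeability, the stated pattern therefore has positive probability for some $k$.

Under (G), take singleton profile sets. Under (H), almost every cost $c$ satisfies $\nu((c-\epsilon,c])>0$ for all $\epsilon>0$. Choose such costs $c_1,\dots,c_k$ exhibiting the pattern. Slightly lowering costs preserves feasibility, and also preserves infeasibility, which is a strict inequality. Hence $\mathcal C_i=(c_i-\epsilon,c_i]$ works for small $\epsilon$. □

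Let $\omega(c,c')$ be the probability that units 1 and 2 share a circuit, given that their profiles are $c$ and $c'$. Put $\omega(c,H)=\int_H\omega(c,c')\,\nu(dc')$. For $i=1,2$, every circuit inside $K\cup\{i,3\}$ in Lemma 1 contains both $i$ and $3$. Thus $\omega\gtrsim1$ on $\mathcal C_i\times\mathcal C_3$.

**Lemma 2** (Connectivity). *We have $\int\omega(c,c')\,\nu(dc')\gtrsim1$ for almost every $c$. If $\nu(H_0)>0$ and*

$$H_{i+1}=H_i\cup\{c:\omega(c,H_i)\ge1/(i+1)\},$$

*then $\nu(H_i)=1$ for some finite $i$.*

*Proof.* Under (G) there are at least two profiles, since a single profile gives a matroid. Both claims follow from connectedness.

Under (H), circuits have at least two members, so the integral is at least $\kappa/m$. Put $H=\bigcup_iH_i$. Every $c\notin H$ has $\omega(c,H)=0$. Hence, almost surely, no circuit mixes costs from $H$ and $H^c$. The same holds for circuits of size at most $m$ among $2m$ independent units.

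Suppose $\nu(H^c)>0$. By (H), with positive probability one batch contains a circuit with costs in $H$, and an independent batch contains one with costs in $H^c$. Take a costliest unit of the two circuits and substitute it for a member of the other circuit. The resulting set is infeasible and has at most $m$ members.

List this set by nonincreasing cost, with the new unit first. Its shortest infeasible prefix is a circuit with at least two members, so it mixes $H$ and $H^c$. This contradiction shows that $\nu(H)=1$. For large $i$, almost every $c$ now satisfies $\omega(c,H_i)\ge\kappa/m-\nu(H_i^c)\ge1/(i+1)$. □

## B Stability of a Three-Term Comparison

Define the disagreement loss

$$\ell(s,v)=\min(|s|,|v|)\,\mathbf 1\{sv<0\}=s_++v_+-(s+v)_+ .$$

**Lemma 3** (Approximate agreement forces linearity). *Let $(U_i,V_i)$, $i=1,2,3$, be independent pairs, with $U_i$ uniform on $[-1,1]$ and $\mathbb P(|V_i|>1)\le0.1$. Put $S=\sum U_i$, $V=\sum V_i$ and $\epsilon=\mathbb E\ell(S,V)$. There are $0\le\lambda\lesssim1$ and $|\mu_i|\lesssim1$, with $\sum\mu_i=0$, such that*

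$$\mathbb E\min\{(V_i-\lambda U_i-\mu_i)^2,1\}\lesssim\epsilon,\qquad i=1,2,3.$$

*The constants are absolute.*

*Proof.* **Truncation.** The event that $U_i\le-0.6$ and $|V_i|\le1$ for both $i=2,3$ has probability at least $0.01$. On it, $V_1>3$ implies $\ell(S,V)\ge0.2$. Thus $\mathbb P(V_1>3)\le500\epsilon$, and likewise for the other tails and indices. Since $\ell\le|S|\le3$, clipping each $V_i$ to $[-3,3]$ changes both sides of the claim by $O(\epsilon)$. We may assume $|V_i|\le3$.

**A bound in terms of a convex loss.** Let $D=\mathbb E(-V\operatorname{sgn}S)_+\le9$ and $\phi_i(u)=\mathbb E[V_i\mid U_i=u]$. The variable $T=U_2+U_3$ has density at least $1/8$ on $[-3/2,3/2]$.

The function $F(t)=\mathbb E[V_2+V_3\mid T=t]$ is the average of $\phi_2+\phi_3$ over $[-1,1]\cap[t-1,t+1]$. For $|t|\le3/2$, this interval has length at least $1/2$. Since $|\phi_2+\phi_3|\le6$, $F$ is 24-Lipschitz there.

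Put $\zeta=V_1+F(-U_1)$, so that $|\zeta|\le9$. Apply Jensen's inequality given $(U_1,V_1,T)$, and keep only the values $T=-U_1-s\operatorname{sgn}\zeta$ with $0<s<1/2$. This gives

$$D\ge\frac18\,\mathbb E\int_0^{1/2}(|\zeta|-24s)_+\,ds=\frac{\mathbb E\zeta^2}{384}.$$

Define an operator $\mathcal K$ on triples $\phi\in(L^2[-1,1])^3$ by $(\mathcal K\phi)_1(u)=F(-u)$, and symmetrically for the other indices. Its integral kernel is bounded, so it is compact. The variable $\zeta$ is the orthogonal sum of $V_1-\phi_1(U_1)$ and $(\phi+\mathcal K\phi)_1(U_1)$. Repeating the argument for each index yields

$$\sum_i\|V_i-\phi_i(U_i)\|_2^2+\|\phi+\mathcal K\phi\|_2^2\lesssim D.$$

The identity plus a compact operator has closed range. Hence $\phi$ is within $O(\sqrt D)$ of the null space of $\mathrm{Id}+\mathcal K$.

Let $\psi$ belong to this null space. Under the uniform law on the hexagon $\{u\in[-1,1]^3:\sum u_i=0\}$, the sum $\Psi=\sum\psi_i(u_i)$ satisfies $\mathbb E[\Psi\mid u_i]=(\psi+\mathcal K\psi)_i(u_i)=0$. Hence $\mathbb E\Psi^2=0$, so

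$$\psi_1(u)+\psi_2(v)+\psi_3(-u-v)=0$$

almost everywhere on the hexagon. Applying $\partial_u\partial_v$ in distributions gives $\psi_3''=0$. By symmetry all $\psi_i$ are affine, and the equation forces a common slope and intercepts summing to zero. We obtain $\lambda$ and $\mu_i$, with $\sum\mu_i=0$, for which $h_i=V_i-\lambda U_i-\mu_i$ satisfies

$$\|h_i\|_2^2\lesssim D.\tag{6}$$

If $\lambda<0$, then $D\ge|\lambda|\,\mathbb E|S|-\sum\|h_i\|_2$. In that case $|\lambda|\lesssim\sqrt D$, and replacing $\lambda$ by zero preserves (6). Since $D\le9$ and $|V_i|\le3$, all the coefficients are bounded.

**Return to the disagreement loss.** Put $\sigma=\mathbf 1\{S+V>0\}$ and $\xi=\sigma-\mathbf 1\{S>0\}$. Then $\ell(S,V)=|S||\xi|+(V_+-\sigma V)$, and both terms are nonnegative. Since $\xi S\le0$ and $V=\lambda S+\sum h_i$,

$$D=\mathbb E(V_+-\sigma V)+\mathbb E\xi V\le\epsilon+\sum_i\mathbb E\xi h_i .$$

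Let $a_i=\mathbb E[|\xi|\mid U_i,V_i]$. Given $(U_i,V_i)$, the density of $S$ is at most $1/2$, so

$$\mathbb E[|S||\xi|\mid U_i,V_i]\ge\int_0^{a_i}(a_i-s)\,ds=a_i^2/2.$$

Thus $\|a_i\|_2^2\le2\epsilon$. Cauchy–Schwarz and (6) give $D\lesssim\epsilon+\sqrt{\epsilon D}$, and hence $D\lesssim\epsilon$. The claim now follows from (6). □

## C The Joint-Regret Inequality

For a measurable $g$, define

$$\rho=\min_{Z\in\mathcal Z}\{\Delta_\tau(Z)+\Delta_g(Z)\},\qquad J=\mathbb E\rho .$$

The variable $\rho$ is symmetric in the batch, and $J\le m\{\mathcal R_\tau(\pi)+\mathcal R_g(\pi)\}$ for every $\pi$.

**Proposition 2** (Joint regret). *Let the constraint be non-matroidal and $0<L<1$. There is a constant $\alpha>0$ such that $\mathbb P(|g|<1)\le\alpha$ implies $d_L(g,\tau)\lesssim J$.*

Since $d_L\le1$, we may assume that $J$ is below a small constant. Replacing $g$ by $\beta g$ preserves $d_L$ and multiplies $\rho$ by at most $\max(1,\beta)$. We will rescale twice, first with $\beta\le1$ and then with $\beta\le2$. The symbol $J$ keeps its original value, so $\mathbb E\rho\le2J$ throughout.

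Write $c_i=c(X_i)$, $t_i=\tau_+(X_i)$ and $y_i=g_+(X_i)$. Put $\ell_1=\min(\ell,1)$ and $\bar\rho(x)=\mathbb E[\rho\mid X_1=x]$. Set $L'=\max\{0.95,(1+L)/2\}$ and $\eta=(1-L')/2$.

### C.1 Isolating one comparison

Let $K,M,N$ be disjoint sets of units, with $K\cup M$ and $K\cup N$ feasible. Suppose that $K\cup\{i,i'\}$ is infeasible for all $i\in M$ and $i'\in N$, and that $\min\{\tau_+(M),\tau_+(N)\}\le L'$.

Consider the event that $\tau\ge L'+\eta$ on $K$ and $\tau\le-1/2$ outside $K\cup M\cup N$. Given all profiles and the units in $M\cup N$, it has probability at least $(p\eta)^m$. On this event,

$$\rho\ge\min\{\eta,\ \ell(\tau_+(M)-\tau_+(N),\,g_+(M)-g_+(N))\}.$$

To verify this, assume without loss of generality that $\tau_+(M)>\tau_+(N)$ and $g_+(M)<g_+(N)$. Let $Z$ be feasible.

- If $Z$ contains a unit outside $K\cup M\cup N$, then $\Delta_\tau(Z)\ge1/2$.
- Otherwise, if $Z$ omits a member of $K$, then $\tau(Z)\le\tau(K)-L'-\eta+\tau_+(M)+\tau_+(N)$. Hence $\Delta_\tau(Z)\ge\eta$.
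- If $K\subseteq Z\subseteq K\cup N$, then $\Delta_\tau(Z)\ge\tau_+(M)-\tau_+(N)$.
- If $K\subseteq Z\subseteq K\cup M$, then $\Delta_g(Z)\ge g_+(N)-g_+(M)$.

These cases are exhaustive. Applying the bound to a circuit containing units 1 and 2 gives

$$\mathbb E[\rho\mid X_1,X_2]\gtrsim\omega(c_1,c_2)\,\ell_1(t_1-t_2,\,y_1-y_2)\quad\text{if }t_2\le L'.\tag{7}$$

If $c_i\in\mathcal C_i$ for $i\le3$ and $\min(t_1+t_2,t_3)\le L'$, applying it to Lemma 1 gives

$$\mathbb E[\rho\mid X_{1:3}]\gtrsim\ell_1(t_1+t_2-t_3,\,y_1+y_2-y_3).\tag{8}$$

Finally, suppose all units except the first have $\tau\le-1/2$. Every allocation other than $\varnothing$ and $\{1\}$ then has $\Delta_\tau\ge1/2$. Therefore

$$\bar\rho(x)\gtrsim\ell_1(\tau(x),g(x)).\tag{9}$$

### C.2 Linearity on the trading units

For $i\le3$, let $Q_i$ be the following law of a unit. Draw its profile from $\nu(\cdot\mid\mathcal C_i)$. Independently draw its effect, uniformly on $[0.1,0.6]$ for $i=1,2$ and on $[0.45,0.95]$ for $i=3$. Then draw $X$ from its conditional law given the profile and effect. Regularity gives $dQ_i/dP_X\lesssim1$. In this subsection, the $X_i\sim Q_i$ are independent.

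By (9), $P_X(\tau\ge0.1,\,g\le-1)\lesssim J$. For small $\alpha$ and $J$, it follows that $Q_1(g\ge1)\ge1/2$. Let $\gamma$ be the smallest number with $Q_i(g_+>\gamma)\le0.1$ for all $i$. Then $\gamma\ge1$. After replacing $g$ by $g/\gamma$,

$$Q_i(g_+>1)\le0.1\ \text{ for all }i,\qquad Q_i(g_+\ge1)\ge0.1\ \text{ for some }i.\tag{10}$$

Apply Lemma 3 to $(U_i,V_i)=(4(t_i-0.35),y_i)$ for $i=1,2$ and $(U_3,V_3)=(-4(t_3-0.7),-y_3)$. Here $S=4(t_1+t_2-t_3)$, so (8) gives $\epsilon\lesssim J$. After renaming coefficients, there are bounded $\lambda\ge0$ and $\mu_i$, with $\mu_3=\mu_1+\mu_2$, such that

$$\mathbb E\min(h_i^2,1)\lesssim J,\qquad h_i=y_i-\lambda t_i-\mu_i .$$

We next remove the intercepts. Fix $i\in\{1,2\}$ and suppose that $\mu=\mu_3-\mu_i\ne0$. Choose a constant $\theta>0$ with $2\theta\lambda\le1/4$ and $2\theta|\mu|\le0.05$. The event

$$E=\{t_3\in[0.5,0.55],\ (t_i-t_3)/\mu\in[\theta,2\theta]\}$$

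has probability $0.2\,\theta|\mu|$. Given $E$, each of $X_i$ and $X_3$ has density at most 10 relative to its original law. Markov's inequality therefore gives

$$\mathbb P\big(\max(|h_i|,|h_3|)>|\mu|/8\ \big|\ E\big)\lesssim J/\mu^2 .$$

If this probability exceeds $1/2$, then $\mu^2\lesssim J$. Otherwise, $(y_3-y_i)/\mu\ge1/2$ on at least half of $E$. On that part, $\ell_1(t_i-t_3,y_i-y_3)\gtrsim|\mu|$, so (7) again gives $\mu^2\lesssim J$.

The two choices of $i$ bound $\mu_2$ and $\mu_1$, and hence $\mu_3$. Thus $\mathbb E\min\{(y_i-\lambda t_i)^2,1\}\lesssim J$ for all $i$. For small $J$, the second part of (10) forces $\lambda\ge1/2$. Replacing $g$ by $g/\lambda$ yields

$$\mathbb E_{Q_i}\min\{(g_+-\tau)^2,1\}\lesssim J,\qquad i=1,2,3.\tag{11}$$

### C.3 Transferring accuracy between units

For a closed interval $I\subseteq[0,L']$, let $[\cdot]_I$ denote projection onto $I$. Call a profile set $H$ *accurate on $I$* if

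$$\mathbb E[([g]_I-\tau)^2;\ c\in H,\ \tau\in I]\lesssim J.$$

Suppose there are a random reference pair $(S,V)$ and random weights $w_x\in[0,1]$ such that, for almost every $x$ with $c(x)\in H$:

1. On $I$, the variable $S$ has density $\asymp1$ and $\mathbb E[w_x\mid S]\gtrsim1$.
2. $\mathbb E[([V]_I-S)^2;\,S\in I]\lesssim J$.
3. $\bar\rho(x)\gtrsim\mathbb E[w_x\,\ell_1(\tau_+(x)-S,\,g_+(x)-V);\,S\in I]$.

We claim that $H$ is accurate on $I$. Put $e(s)=\mathbf 1_I(s)\,\mathbb E[\,|[V]_I-S|\mid S=s]$, so that $\int e^2\lesssim J$. Let $I_x$ be the interval between $[\tau(x)]_I$ and $[g(x)]_I$, and let $\delta_x$ be its length. For $S$ in the middle third of $I_x$,

$$\ell_1(\tau_+(x)-S,\,g_+(x)-V)\ge\delta_x/3-|[V]_I-S|.$$

Indeed, if the right side is positive, then $[V]_I$ is interior to $I_x$ and equals $V$. The two arguments of $\ell_1$ then have opposite signs, and each has at least the stated magnitude. Integrating over the middle third gives

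$$\delta_x^2\lesssim\bar\rho(x)+\int_{I_x}e.\tag{12}$$

Let $e^*(t)$ be the supremum of the averages of $e$ over intervals containing $t$. The Hardy–Littlewood maximal inequality gives $\int(e^*)^2\lesssim\int e^2\lesssim J$. If $\tau(x)\in I$, then $\int_{I_x}e\le\delta_x\,e^*(\tau(x))$. Hence (12) implies

$$\delta_x^2\lesssim\bar\rho(x)+e^*(\tau(x))^2.\tag{13}$$

Integrating (13) and using the density bound on $\tau$ proves the claim.

### C.4 Covering the population

We first apply the claim twice with $w_x=1$, drawing reference units from the laws $Q_i$.

- The pair $(S,V)=(t_1+t_2,\,y_1+y_2)$ shows that $\mathcal C_3$ is accurate on $[0.4,L']$.
- The pair $(S,V)=(t_3-t_2,\,y_3-y_2)$ shows that $\mathcal C_1$ is accurate on $[0,0.6]$.

Condition 1 holds because $S$ has a triangular density, on $[0.2,1.2]$ and $[-0.15,0.85]$ respectively. Conditions 2 and 3 follow from (11) and (8).

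Next, suppose $H$ has positive probability and is accurate on $I$. Draw $X'\sim P_X(\cdot\mid c\in H)$ and take

$$(S,V)=(\tau(X'),g_+(X')),\qquad w_x=\omega(c(x),c(X')).\tag{14}$$

Regularity gives $\mathbb E[w_x\mid S]\ge p^2\,\omega(c(x),H)$ on $I$, and (7) gives condition 3. Accuracy thus passes from $H_i$ to $H_{i+1}$ in Lemma 2. The finitely many sets in that chain depend on neither $g$ nor $\tau$. Hence the full profile set is accurate on both $[0,0.6]$ and $[0.4,L']$.

Now take $I=[0,L']$. For $\tau\in[0,0.5]$, we have $|[g]_I-\tau|\le10\,|[g]_{[0,0.6]}-\tau|$. The analogous bound with $[0.4,L']$ holds for $\tau\in[0.5,L']$. The full profile set is therefore accurate on $I$. Using it as the reference set in (14) makes (12) available for almost every $x$. Two ranges of effects remain.

**Negative effects.** Here $\delta_x=[g(x)]_{L'}$. If $\delta_x\le|\tau(x)|$, then (9) gives $\delta_x^2\lesssim\bar\rho(x)$. Otherwise $\tau(x)\in(-1,0)$ and $I_x\subseteq[\tau(x),\delta_x]$, an interval of length at most $2\delta_x$. Then (13) holds again. These units contribute $O(J)$ to the squared error.

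**Effects above $L'$.** The error at cap $L$ vanishes unless $g(x)<L$, in which case $\delta_x\ge L'-L$. Since $\int e\lesssim\sqrt J$ is small, (12) then forces $\bar\rho(x)\gtrsim1$. Such units have probability $O(J)$.

Together, the three ranges give $\mathbb E([g]_L-[\tau]_L)^2\lesssim J$. This proves Proposition 2. □

## D Proofs of the Dichotomy and Inversion Results

**Proof of Theorem 1.** For (a), restrict the matroid to units with positive effects. A basis has maximum weight exactly when no single exchange improves it. This property depends only on the order of the weights, which $\varphi$ preserves. The choice $\varphi(t)=t^3$ has $d_L>0$.

For (b), let $f'=f$ on $\{f>0\}$ and $f'=-1$ elsewhere. For large $\beta$, the function $g=\beta f'$ satisfies $\mathbb P(|g|<1)\le\alpha$. Moreover, $\mathcal R_g(\pi_f)=0$ and $d_L(g,\tau)=d_L(f,\tau)$. Apply Proposition 2. □

**Proof of Corollary 1.** Sufficiency is immediate. Zero regret gives $d_L(f,\tau)=0$ for all $L<1$ in the first case, and for all finite $L$ in the second.

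A minimizing sequence of scales has no subsequence tending to $0$ or $\infty$, since the limit of $[\lambda f]_L$ would then take only the values $0$ and $L$. Hence $[\lambda_Lf]_L=[\tau]_L$ almost surely for some $\lambda_L>0$. Units with small positive effects show that $\lambda_L$ does not depend on $L$. Letting $L$ increase proves necessity. □

**Proof of Theorem 2.** Put $\beta=\max\{1,2/(p\alpha)\}$. Regularity gives $\mathbb P(|\beta g|<1)\le\alpha$, and Proposition 2 applied to $\beta g$ proves (3). The second claim follows from $\mathcal R_{\widehat\tau}(\pi)\le\mathcal R_\tau(\pi)+\varepsilon$.

Expression (2) is Lipschitz in $g\in L^1$. A measurable choice of $\widehat\tau$ is therefore the first $\varepsilon$-minimizer in a countable dense subset of the regular functions. □

**Proof of Theorem 3.** Assume (4). Lemma 1 implies $m\ge3$ and $\mathbb P(c\le B/2)>0$. Repeat Section C with

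$$\mathcal C_1=\mathcal C_2=\{c\le B/2\},\qquad\mathcal C_3=\{c>B-c_{\min}\},\qquad\omega(c,c')=\mathbf 1\{c+c'>B\}.$$

Almost every cost conflicts with all of $\mathcal C_3$, so the conclusions of Lemma 2 hold for this $\omega$. Every comparison now has $K=\varnothing$, which allows $L'=1$ and $\eta=1/2$. There are no effects above $L'$. This proves (1) and (3) at $L=1$.

For regular $g\le1$, we show that $d_\infty(g,\tau)\lesssim d_1(g,\tau)$. Put $\epsilon=\mathbb E([\lambda g]_1-\tau_+)^2$. If $\lambda\le1$, the cap is inactive. Otherwise, $a=\mathbb P(\lambda g>1)\ge p(1-1/\lambda)$. On at least half of this event, $1-\tau_+\ge pa/2$, so $\epsilon\gtrsim a^3$.

If $\lambda\le2$, then $\mathbb E(\lambda g-1)_+^2\le a(\lambda-1)^2\lesssim a^3\lesssim\epsilon$. If $\lambda>2$, then $\epsilon\gtrsim1\ge d_\infty(g,\tau)$. In all cases, $d_\infty(g,\tau)\lesssim\epsilon$.

For the converse, suppose that $c_{\min}+c_{\max}\le B$ and $\delta$ is small. Obtain $f$ from $\tau$ by lowering to $1-\delta$ the score of every unit with $c=c_{\min}$ and $\tau>1-\delta$. If $\pi_f$ treats all modified units in a batch, it is optimal for $\tau$.

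If it omits a modified unit, it must treat at least two others, since otherwise that unit could be added. Each treated unit has score at least $1-\delta$, since otherwise it could be swapped out. Three units therefore have $\tau\ge1-\delta$. This has probability $O(\delta^3)$ and costs at most $m\delta$, so $\mathcal R_\tau(\pi_f)\lesssim\delta^4$.

However, $d_1(f,\tau)\gtrsim\delta^3$. If $|\lambda-1|>\delta/4$, units with $\tau\in[0.1,0.4]$ contribute squared error $\gtrsim\delta^2$. Otherwise, the cheapest units with $\tau>1-\delta/2$ have probability $\gtrsim\delta$ and error at least $\delta/4$. Letting $\delta\to0$ contradicts (1). □

## E Proofs of the Converse Bound and the Minimax Theorem

**Proof of Proposition 1.** We prove a slightly more general bound. Given a rule $s$, let $A=\{i:s(X_i)=1\}$. Let $\pi_{f,s}$ choose an inclusion-maximal feasible $Z\subseteq A$ that maximizes $f_+$. This includes $\pi_f$, with $s=\mathbf 1\{f>0\}$. We claim that

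$$\mathcal R_\tau(\pi_{f,s})\lesssim\mathcal R^0(s)+d_\infty(f,\tau).\tag{15}$$

Let $Z^*\subseteq A$ be an inclusion-maximal feasible maximizer of $\tau_+$, and put $r=\tau_+(Z^*)-\tau_+(Z)$. Then

$$\Delta_\tau(Z)\le\tau_+(A^c)+\tau_-(A)+r.$$

The first two terms have total expectation $m\mathcal R^0(s)$.

Fix $\lambda>0$ and put $h=\lambda f_+-\tau_+$. Suppose $r>0$, and let $i$ maximize $|h(X_i)|$ over $Z\triangle Z^*$. Optimality of $Z$ gives $r\le m|h(X_i)|$. There are two cases.

First, suppose some $i'\ne i$ in $Z\triangle Z^*$ has a positive effect. Fix the index sets $Z,Z^*$, the indices $i,i'$, and all units except $i'$. The condition $0<r\le m|h(X_i)|$ confines $\tau(X_{i'})$ to an interval of length $m|h(X_i)|$. Summing over the finitely many choices, this case contributes $O(\mathbb Eh^2)$ to $\mathbb Er$.

Otherwise, $i\in Z^*\setminus Z$. By maximality, $Z\setminus Z^*$ contains some $i'$, which has $s=1$ and $\tau\le0$. By independence, this case contributes $O(a\,\mathbb E|h|)$, where $a=\mathbb P(s=1,\tau\le0)$. The density bound gives $\mathcal R^0(s)\ge pa^2/2$, so the contribution is $O(\mathcal R^0(s)+\mathbb Eh^2)$. Taking the infimum over $\lambda$ proves (15). □

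**Proof of Theorem 4.** The upper bound follows from (15). Theorem 2 gives $\mathfrak E_n(L)\lesssim\mathfrak R_n$. Under the conditions for (5), minimize (2) over regular $g\le1$. Theorem 3 then gives $\mathfrak E_n(\infty)\lesssim\mathfrak R_n$.

It remains to show that $\mathfrak R^0_n\lesssim\mathfrak R_n$. Removing harmed units from an allocation gives $\mathcal R_\tau(\pi)\ge\mathbb E[q_\pi\tau_-]$. With probability at least $q_0=p^{m-1}$, all units other than a given one have nonpositive effects. Omitting that unit then loses at least $\tau_+$, so

$$\mathcal R_\tau(\pi)\ge\mathbb E[(q_0-q_\pi)_+\,\tau_+].$$

The rule $s=\mathbf 1\{q_\pi\ge q_0/2\}$ therefore satisfies $\mathcal R^0(s)\le4\mathcal R_\tau(\pi)/q_0$. □

## F Proof of the Known-Ranking Result

The model is regular with $p=1/(4B)$, and $\mathfrak R_n^0=0$. Lipschitz regression of $\Gamma/c$ on $U$ has mean squared error $O(n^{-2/3})$ (Tsybakov, 2009, Chapter 1). Theorem 4 gives the upper bound.

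For the lower bound, perturb the identity by subsets of $N$ disjoint triangular bumps in $[1/(4B),1/(2B)]$. Give each bump width and height $\asymp1/N$ and slopes $\pm1/4$. The Varshamov–Gilbert bound supplies at least $2^{N/8}$ resulting CATEs with pairwise squared distances $\asymp N^{-2}$. Their data laws have pairwise Kullback–Leibler divergences $O(nN^{-2})$.

For two of them, put $b(\lambda)=\|[\lambda\tau']_{3/4}-[\tau]_{3/4}\|_2$. Both equal $cU\le1/4$ when $U\in[1/(8B),1/(4B)]$, so $b(\lambda)\gtrsim\min(|\lambda-1|,1)$. The triangle inequality gives

$$b(1)\le b(\lambda)+\min(B|\lambda-1|,1)\lesssim b(\lambda).$$

Where the two functions differ, both lie in $[0,1/2]$. Thus $b(1)=\|\tau'-\tau\|_2$ and $d_{3/4}(\tau',\tau)\gtrsim N^{-2}$.

By (3), every policy satisfies $\mathcal R_\tau(\pi)+\mathcal R_{\tau'}(\pi)\gtrsim N^{-2}$. Consider the test that selects the candidate under which the learned policy has least regret. It is correct whenever the true regret is below a small multiple of $N^{-2}$.

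Take $N=\lceil Cn^{1/3}\rceil$ with $C$ large, so that the divergences are a small fraction of the logarithm of the number of candidates. By Fano's inequality (Tsybakov, 2009, Chapter 2), every test then errs with probability bounded below under some candidate. Hence $\mathfrak R_n\gtrsim n^{-2/3}$. □
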